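# Morse index bounds on the order of continuous controllers for contraction tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube model predictive control (MPC) based on control contraction metrics (CCMs) uses a feedback computed along a shortest geodesic, and this feedback can be discontinuous. We ask how many states a continuous controller needs in order to replace it. The answer involves the largest number $\mu$ of conjugate points on a geodesic that starts at a nominal state and whose length does not exceed a bound on the tube radius. Consider an $n$-state system with a complete CCM that is valid for all parameters and disturbances on a compact constraint set, with constraints convex in the input. We show that a smooth time-periodic controller with $4\mu+8n+2$ states keeps the homothetic tube up to any prescribed margin, also under sufficiently small measurement noise. Conversely, for every odd $n\ge3$ we construct such systems, with arbitrarily large $\mu$, for which every continuous controller with fewer than $\mu-2n-1$ states can be driven out of the constraints. These systems have linear nominal dynamics and large state-dependent disturbances. The lower bound allows time-varying controllers, unlimited inputs, and a constraint box arbitrarily larger than the tube.

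## 1 Introduction

Robust MPC for nonlinear systems is affordable when most of the robustness analysis is done offline. A CCM achieves this: it reduces the prediction of all uncertain trajectories to one nominal trajectory and one scalar, the tube radius. The resulting guarantee depends on an inner feedback that keeps the state in the tube. This paper studies how complex that feedback must be if it is required to be continuous.

#### Tube feedback from contraction metrics

CCMs were introduced by Manchester and Slotine [2] and used for tubes of fixed size in [3,4]. Sasfi, Zeilinger and Köhler [1] derived a homothetic tube for state- and input-dependent uncertainty and combined it with set-membership adaptation. Their scheme was extended to Gaussian process models in [5].

In these designs, a differential gain is integrated along a shortest geodesic. The resulting feedback is stated to be Lipschitz in [1, footnote 1], but it can be multivalued on the cut locus, as already noted in [2]. Wang and Manchester [6] replace the geodesic computation by a continuous dynamic controller whose state is an entire path. In discrete time, de Jong and Lazar [7] likewise propagate a curve. To our knowledge, the published results do not determine how much of this path a controller has to store.

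#### Obstructions to continuous feedback

The conditions of Brockett [8] and Coron [9], and their counterparts for safety [10,11], can rule out continuous feedback. Controller states are known to remove some obstructions [12], and they can be necessary for robust stabilization [13]. These results concern the existence of a controller of a given type. Our question is quantitative: a smooth controller exists, and we ask for its order.

#### Contribution

We bound the order from both sides by the Morse index $\mu$ of the geodesics in the tube.

First, $4\mu+8n+2$ states suffice for every system satisfying the assumptions of Sections 2.1 and 3.1 (Theorem 1). The bound does not depend on the margin, on the size of the uncertainty, or on the number of points needed to represent a geodesic. The tube also contracts at the full rate of the CCM, without the Lipschitz corrections used in [1].

Second, each member of an infinite-dimensional class of metrics gives a system for which $\mu-2n-1$ states are necessary merely to remain in a given box (Theorem 2). For these systems the least order $\ell^\star$ satisfies
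$$\mu-2n-1\le \ell^\star\le 4\mu+8n+2. \tag{1}$$
Here $\mu$ is unbounded already for three states and one input. The proof turns an arbitrary safe controller into a generating family in the sense of symplectic topology, and then bounds the number of its variables.

#### Outline

Section 2 states the problem. Section 3 proves both bounds and discusses their scope. Section 4 gives an explicit family with unbounded order, and Section 5 concludes. The topological argument is in the appendix.

#### Notation

We write $|\cdot|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\langle A\rangle=A+A^\top$. The index of a quadratic form is its number of negative eigenvalues. Conjugate points are counted with multiplicity. Homology has coefficients in $\mathbb Z/2$. The constant $C$ may change from line to line.

## 2 Preliminaries

We first introduce the system class (Sec. 2.1) and then the controllers (Sec. 2.2).

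### 2.1 Problem setup

As in [1], the system is
$$\dot x=f_{\rm w}(x,u,\theta,d)=f(x)+B(x)u+G(x,u)\theta+E(x)d, \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f_{\rm w}$ continuously differentiable, and $G$ affine in $u$. The parameter $\theta$ lies in a compact polytope $\Theta_0$. The disturbance is a measurable signal with values in a compact polytope $\mathbb D\ni0$. The constraint set
$$\mathbb Z=\{(x,u): h_j(x,u)\le0\text{ for all }j\}$$
is compact. The finitely many $h_j$ are continuously differentiable. In addition to [1], we assume that they are convex in $u$.

### 2.2 Continuous controllers

A *continuous controller of order* $\ell$ is a system
$$\dot\xi=g_{\rm c}(t,x,\xi),\qquad u=k_{\rm c}(t,x,\xi),\qquad \xi\in\mathbb R^\ell, \tag{3}$$
with continuous $g_{\rm c},k_{\rm c}$. Static feedback is the case $\ell=0$.

Fix $x(0)$ and $\xi(0)$. The controller *keeps $x$ in a set on* $[0,T]$ if, for every disturbance, every maximal closed-loop solution exists on $[0,T]$ and has $x(t)$ in that set. The controller in Theorem 1 also reads the nominal state and input. For a constant nominal trajectory it has the form (3).

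## 3 The order of tube controllers

Section 3.1 introduces the tube and the index, and Section 3.2 proves the upper bound. Sections 3.3 and 3.4 prepare the lower bound, which is proved in Section 3.5. Section 3.6 discusses the results.

### 3.1 Control contraction metrics

The following is the CCM condition of [1], together with completeness.

**Assumption 1.** There are a smooth complete Riemannian metric $M$ on $\mathbb R^n$, a continuous gain $K:\mathbb R^n\to\mathbb R^{m\times n}$ and $\rho_{\rm c}>0$ such that
$$\dot M+\big\langle M(\partial_xf_{\rm w}+\partial_uf_{\rm w}K)\big\rangle\preceq-2\rho_{\rm c}M \tag{4}$$
on $\mathbb Z\times\Theta_0\times\mathbb D$, where $\dot M$ is the derivative of $M$ along $f_{\rm w}$.

Let $V_\delta$ be the Riemannian distance and
$$c_j=\max_{\mathbb Z}\big|(\partial_xh_j+\partial_uh_jK)M^{-1/2}\big|.$$
For a curve $\gamma:[0,1]\to\mathbb R^n$ and an input $v$, put $\gamma^{\rm u}(s)=v+\int_0^sK(\gamma)\gamma'$.

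**Proposition 1.** Suppose Assumption 1 holds. Let $\gamma$ be a piecewise smooth curve of length $L$ from $z$ to $x$, with $h_j(z,v)+c_jL<0$ for all $j$. Then $(\gamma,\gamma^{\rm u})$ lies in $\mathbb Z$ and
$$h_j(x,\gamma^{\rm u}(1))\le h_j(z,v)+c_jL. \tag{5}$$
If $\gamma$ is a nonconstant geodesic with unit tangent $\tau$, not necessarily a shortest one, then for all $\theta\in\Theta_0$, $d\in\mathbb D$ and $\dot z\in\mathbb R^n$,
$$\tau(1)^\top M(x)f_{\rm w}(x,\gamma^{\rm u}(1),\theta,d)-\tau(0)^\top M(z)\dot z\le-\rho_{\rm c}L+\|f_{\rm w}(z,v,\theta,d)-\dot z\|_{M(z)}. \tag{6}$$

*Proof.* The first claim is the argument of [1], applied to a general curve as in [7]. While $(\gamma,\gamma^{\rm u})$ is in $\mathbb Z$, the function $h_j$ grows by at most $c_j$ per unit length. Hence no $h_j$ reaches zero.

For the second claim, fix $\theta,d$ and put $X(s)=f_{\rm w}(\gamma(s),\gamma^{\rm u}(s),\theta,d)$. The geodesic equation and (4) give
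$$\frac{d}{ds}\,\tau^\top MX=\frac L2\,\tau^\top\Big(\dot M+\big\langle M(\partial_xf_{\rm w}+\partial_uf_{\rm w}K)\big\rangle\Big)\tau\le-\rho_{\rm c}L .$$
Integrate, and apply the Cauchy–Schwarz inequality to $\tau(0)^\top M(z)(X(0)-\dot z)$. ∎

Holding $(\theta,d)$ fixed along the geodesic is what removes the constants $L_{\mathbb D}$ and $L_{{\rm G},k}$ of [1].

Fix a compact set $\mathbb X_0$ of nominal states and numbers $\bar\delta>\varepsilon>0$. A plan $(z_t,v_t,\delta_t)$ is *admissible* if $z_t\in\mathbb X_0$, $0\le\delta_t\le\bar\delta-\varepsilon$, and
$$\begin{aligned}
&\dot z_t=f_{\rm w}(z_t,v_t,\bar\theta,0),\qquad \dot\delta_t=-\rho_{\rm c}\delta_t+w_t,\\
&w_t=\max_{\theta'\in\Theta,\ d\in\mathbb D}\|G(z_t,v_t)(\theta'-\bar\theta)+E(z_t)d\|_{M(z_t)},\\
&h_j(z_t,v_t)+c_j(\delta_t+\varepsilon)\le-\varepsilon\quad\text{for all }j.
\end{aligned} \tag{7}$$
Here $\bar\theta\in\Theta_0$ is a nominal parameter, and $\Theta\subseteq\Theta_0$ is a compact set containing the true one.

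**Definition 1.** The *index of the tube*, $\mu$, is the largest number of points conjugate to $\gamma(0)$ on a geodesic $\gamma$ with $\gamma(0)\in\mathbb X_0$ and length at most $\bar\delta$, the endpoint included.

By the Morse index theorem [14, §§14–15], $\mu$ is the largest value of index plus nullity of the energy at such a geodesic. It is finite by compactness.

### 3.2 Upper bound

The controller will shorten a polygon from $z$ to $x$ by gradient descent and store a compressed description of the result.

For vertices $\mathbf x=(x^1,\dots,x^{N-1})$, with $x^0=z$ and $x^N=x$, let
$$\mathcal E(z,x,\mathbf x)=N\sum_{i=1}^NV_\delta(x^i,x^{i-1})^2,\qquad \Omega=\{z\in\mathbb X_0,\ \mathcal E\le\bar\delta^2\}.$$
Choose $N\ge2$ so that $\bar\delta/\sqrt N$ is below the injectivity radius on the closed $\bar\delta$-neighbourhood of $\mathbb X_0$. Then $\mathcal E$ is smooth near the compact set $\Omega$. Each point of $\Omega$ defines a geodesic polygon $\gamma$ of length at most $\sqrt{\mathcal E}$. The associated input $\bar u(z,v,x,\mathbf x)=\gamma^{\rm u}(1)$ is continuous.

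The critical points of $\mathcal E(z,x,\cdot)$ are the geodesics with equally spaced vertices, with the same index and nullity [14, §16]. At such a point, $\mathcal E=L^2$ and
$$\partial_x\mathcal E=2L\,\tau(1)^\top M(x),\qquad \partial_z\mathcal E=-2L\,\tau(0)^\top M(z). \tag{8}$$

The next result embeds an attractor in a space of low dimension, an idea familiar from [15].

**Proposition 2.** Let $0<c<\bar\delta^2$, and let $U$ be a polynomial sufficiently $C^2$-close to $\mathcal E$ near $\Omega$. Then $\Omega'=\Omega\cap\{U\le c\}$ is forward invariant under the flow $\Phi$ of $\dot{\mathbf x}=-\nabla_{\mathbf x}U$, with $z,x$ fixed. For every $\eta'>0$ there are $T\ge1$ and bounded smooth maps $\operatorname{Enc}$ into $\mathbb R^{2\mu+4n+1}$ and $\operatorname{Dec}$ on that space such that, on $\Omega'$, the map $\operatorname{Dec}\circ\operatorname{Enc}$ is within $\eta'$ of the $\mathbf x$-component of $\Phi_T$.

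*Proof.* For $U$ close to $\mathcal E$, the set $\Omega'$ does not meet $\{\mathcal E=\bar\delta^2\}$. This gives invariance. By compactness, at every critical point of $U(z,x,\cdot)$ in $\Omega$ the Hessian has at most $\mu$ nonpositive eigenvalues.

Let $\mathcal A=\bigcap_{T\ge0}\Phi_T(\Omega')$. Backward orbits in $\mathcal A$ are bounded, so each converges to an equilibrium by Łojasiewicz's theorem for analytic gradient flows [16].

By the centre-unstable manifold theorem [17, Thm. III.7], each equilibrium has a neighbourhood such that all backward orbits staying in it lie in a $C^1$ disc of dimension at most $2n+\mu$. The term $2n$ accounts for the frozen variables $z,x$. Finitely many such neighbourhoods cover the equilibria in $\Omega'$. Thus $\mathcal A$ is covered by countably many images of these discs under the flow.

The countable sum theorem gives $\dim\mathcal A\le2n+\mu$. By the Menger–Nöbeling theorem, the compact set $\mathcal A$ embeds in $\mathbb R^{2(2n+\mu)+1}$; see [18] for both results.

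Extend the embedding and the $\mathbf x$-component of its inverse continuously, and approximate them by bounded smooth maps $\iota$ and $\operatorname{Dec}$. We can arrange that $|\operatorname{Dec}\circ\iota-\mathbf x|<\eta'$ on a neighbourhood of $\mathcal A$. For large $T$, this neighbourhood contains $\Phi_T(\Omega')$. Take $\operatorname{Enc}=\iota\circ\Phi_T$ near $\Omega'$ and extend it with a cutoff. ∎

**Theorem 1.** Suppose Assumption 1 holds, and fix $\mathbb X_0,\bar\delta,\varepsilon$. There are a noise bound $\eta_0>0$ and a smooth time-periodic controller of order $4\mu+8n+2$, with inputs $(\hat x,z_t,v_t)$, with the following property. For every admissible plan with $V_\delta(x(0),z_0)\le\delta_0$, the controller can be initialized from $(\hat x(0),z_0)$ so that
$$V_\delta(x(t),z_t)\le\delta_t+\varepsilon,\qquad (x(t),u(t))\in\mathbb Z,\qquad t\ge0,$$
for all disturbances and all measurements with $|\hat x-x|\le\eta_0$.

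*Proof.* **Part I (decrease near geodesics).** Put $\hat\delta_t=\delta_t+\varepsilon/2$ and $\Delta=U(z_t,x,\mathbf x)-\hat\delta_t^2$. Let $\dot\Delta$ denote its derivative with $\mathbf x$ frozen.

Suppose first that $U=\mathcal E$, $\Delta=0$, $\nabla_{\mathbf x}U=0$ and $u=\bar u$. Then (6)–(8) give
$$\dot\Delta\le-\rho_{\rm c}\varepsilon\hat\delta_t\le-\rho_{\rm c}\varepsilon^2/2.$$
All variables involved, including $\dot z_t$ and $w_t$, range over a compact set. Hence, for small $\eta>0$ and every $U$ within $\eta$ of $\mathcal E$ in $C^1$,
$$|\Delta|\le\eta,\quad|\nabla_{\mathbf x}U|\le\eta,\quad|u-\bar u|\le\eta\quad\Longrightarrow\quad\dot\Delta\le-\eta. \tag{9}$$

Take $c=(\bar\delta-\varepsilon/4)^2$. For small $\eta$, the inequality $\Delta\le\eta$ implies $U<c$ and $\mathcal E\le(\delta_t+\varepsilon)^2$. It therefore implies the claimed tube bound and, by (5), $h_j(x,\bar u)\le-\varepsilon$. Decreasing $\eta$ further, every input within $\eta$ of $\bar u$ is feasible. Fix such an $\eta$, and a polynomial $U$ to which Proposition 2 also applies.

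**Part II (an ideal sampled update).** Hold $\mathbf x$ for a period $t_{\rm p}$, while applying inputs within $\eta$ of $\bar u$. Then replace $\mathbf x$ by its image under $\Phi_T$, with $T\ge1$.

Within one period, $\Delta$ and $\nabla_{\mathbf x}U$ change by at most $Ct_{\rm p}$. The update never increases $\Delta$. By compactness, it decreases $\Delta$ by at least some $\eta_1>0$ if $|\nabla_{\mathbf x}U|\ge\eta/2$. Neither $C$ nor $\eta_1$ depends on $t_{\rm p}$ or $T$. Choose $t_{\rm p}$ with $Ct_{\rm p}\le\min(\eta/4,\eta_1/2)$.

Suppose $\Delta\le\eta/2$ at the start of a period. Then $\Delta\le3\eta/4$ throughout it, and there are three cases.

- If initially $\Delta\le0$, then finally $\Delta\le\eta/4$.
- If initially $\Delta>0$ and $|\nabla_{\mathbf x}U|\le\eta$ throughout, then $\Delta$ decreases by at least $\eta t_{\rm p}$, by (9).
- Otherwise $|\nabla_{\mathbf x}U|\ge\eta/2$ at the update, and $\Delta$ decreases by at least $\eta_1/2$ in total.

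Thus $\Delta\le\eta/2$ is restored with slack at least $\min(\eta/4,\eta t_{\rm p},\eta_1/2)$.

**Part III (smooth realization).** Apply Proposition 2 with $\eta'$ so small that the decoding error uses at most half of this slack. Let $\tilde u$ be smooth and within $\eta/2$ of $\bar u$. With two registers $\xi_1,\xi_2\in\mathbb R^{2\mu+4n+1}$, set
$$\begin{aligned}
\dot\xi_2&=\lambda_2(t)\big(\operatorname{Enc}(z_t,\hat x,\operatorname{Dec}\xi_1)-\xi_2\big),\\
\dot\xi_1&=\lambda_1(t)(\xi_2-\xi_1),\\
u&=(1-\lambda_3(t))\,\tilde u(z_t,v_t,\hat x,\operatorname{Dec}\xi_1)+\lambda_3(t)\,\tilde u(z_t,v_t,\hat x,\operatorname{Dec}\xi_2).
\end{aligned} \tag{10}$$
The smooth $t_{\rm p}$-periodic functions $\lambda_i\ge0$ are supported in a short window at the end of each period. The pulse $\lambda_2$ comes first. Afterwards $\lambda_3$ rises to one, the pulse $\lambda_1$ occurs, and $\lambda_3$ returns to zero.

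The registers stay in a fixed ball. Let the window length and $\eta_0$ tend to zero, and the integrals of the pulses $\lambda_1,\lambda_2$ tend to infinity. The effect of the window then converges uniformly to the update $\xi_1\mapsto\operatorname{Enc}(z_t,x,\operatorname{Dec}\xi_1)$. The remaining slack therefore absorbs all errors.

A register contributes to $u$ only while it is constant, and it then represents the old or the new polygon. Both satisfy $\Delta\le\eta$. Hence $u$ is a convex combination of feasible inputs, and it is feasible because the $h_j$ are convex in $u$.

Finally, initialize both registers by encoding a shortest geodesic from $z_0$ to $\hat x(0)$. Since $\delta_0^2\le\hat\delta_0^2-\varepsilon^2/4$, we have $\Delta\le0$ initially, provided $\eta,\eta',\eta_0$ are small. Induction over the periods completes the proof. ∎

### 3.3 A class of metrics and disturbances

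We now construct disturbances that preserve contraction but punish every departure from a geodesic. Write $x=(x_1,x_2,x_3)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ and $y=(x_1,x_2)$.

**Definition 2.** A *guide* is a smooth function $a(y)$ such that $a-1$ has compact support in $(1,2)\times\{|x_2|<0.01\}$ and $|a-1|,|\nabla a|\le0.01$. Its metric is $g_a=a^2dx_1^2+|dx_2|^2$. We denote by $k_a$ the largest number of conjugate points in the slab $1<x_1<2$ on a $g_a$-geodesic from the origin.

The second derivatives of $a$ are unrestricted, so $k_a$ can be arbitrarily large (Sec. 4).

The momentum $\pi=(\pi_1,\pi_2)=(a^2\dot x_1,\dot x_2)$ of a geodesic satisfies
$$\dot\pi=a\,\dot x_1^2\,\nabla a. \tag{11}$$
For a unit-speed geodesic with $\dot x_1>0$, put $p=\pi_2$ and use $x_1$ as time. Then
$$x_2'=\frac{a\,p}{\sqrt{1-|p|^2}},\qquad p'=\sqrt{1-|p|^2}\,\partial_2a. \tag{12}$$
This is a Hamiltonian system with Hamiltonian $-a\sqrt{1-|p|^2}$, whose Hessian in $p$ is positive definite.

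The geodesic through the origin with slope $\alpha\in\mathbb R^m$ is called a *ray*. For $|\alpha|\ge0.01$ it is straight. Otherwise (12) gives $|p|<0.02$ along it. Every ray is thus a graph $x_2=r_\alpha(x_1)$ over $\mathbb R$.

For constants $\beta,\omega_0>0$, define
$$\omega(x_1)=\omega_0e^{-\beta x_1},\qquad s_\alpha(x_1)=\int_0^{x_1}\omega\,r_\alpha',\qquad q_\alpha(x_1)=\frac{r_\alpha'(x_1)}{a(x_1,r_\alpha(x_1))^2}.$$
A *lifted geodesic* is a $g_a$-geodesic $y$ together with a solution of $\dot x_3=\omega\dot x_2$. With $e=x_2-r_\alpha(x_1)$ and $s=x_3-s_\alpha(x_1)$, put
$$E_\alpha(x)=\big(q_\alpha\cdot s+\omega|e|^2-|s|^2/\omega,\ -s\big)\in\mathbb R^{1+m}. \tag{13}$$
Note that $E_\alpha(0)=0$.

**Proposition 3.** For every guide there is $\beta>0$ such that the following hold for all $\omega_0>0$.

(a) For every $\alpha$, the quantity $\pi\cdot E_\alpha(x)$ is nonincreasing along every lifted geodesic.

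(b) If $\pi_1>0$ and $\pi\cdot E_\alpha(x)\le0$ for all $\alpha$, then $y$ lies on a ray and $\pi$ is a positive multiple of the momentum of that ray at $y$.

*Proof.* **Part I.** Drop the subscript $\alpha$ and put $J=\pi_2-q\pi_1$. Then
$$Q:=\pi\cdot E_\alpha=-s\cdot J+(\omega|e|^2-|s|^2/\omega)\pi_1 .$$
Along a lifted geodesic, (11) gives
$$\dot J=A\dot x_1^2,\qquad \dot e=J+D\dot x_1,\qquad \dot s=\omega\dot e,$$
where $A=a\,\partial_2a-a^2q'-a\,(\partial_1a)\,q$ and $D=a^2q-r'$.

Both $A$ and $D$ vanish when $e=0$, because $J$ and $e$ vanish along the ray. We claim that $|A|+|D|\le C|e|$ uniformly in $\alpha$. Both functions vanish for $x_1\notin[1,2]$. For $|\alpha|\le2$ they are uniformly Lipschitz in $x_2$, which gives the bound. For $|\alpha|>2$ we have $q=r'=\alpha$, so they vanish off the support of $a-1$. On that support they are $O(|\alpha|)$, while $|e|\ge|\alpha|/2$. This proves the claim.

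Put $\hat s=s/\omega$ and $Y=(|e|^2+|\hat s|^2)^{1/2}|\dot x_1|$. Differentiation yields
$$\begin{aligned}
\dot Q/\omega&=-J\cdot\dot e-\hat s\cdot A\,\dot x_1^2-\beta a^2Y^2+2a^2\dot x_1(e-\hat s)\cdot\dot e+(|e|^2-|\hat s|^2)\,a\,(\partial_1a)\,\dot x_1^2\\
&\le-|J|^2+C|J|Y+(C-\beta a^2)Y^2 .
\end{aligned}$$
Here $C$ depends only on $a$. The right-hand side is nonpositive for large $\beta$, which proves (a).

**Part II.** We first show that $\alpha\mapsto s_\alpha(x_1)$ is a diffeomorphism of $\mathbb R^m$ for $x_1\ne0$ and large $\beta$. For $x_1\le1$ it is a nonzero multiple of the identity. For $x_1>1$ it is $\alpha\int_0^1\omega$ plus a map with Lipschitz constant at most $C\int_1^\infty\omega$. The ratio $\int_1^\infty\omega/\int_0^1\omega$ tends to zero as $\beta\to\infty$, which gives the claim.

For $x_1\ne0$, choose $\alpha$ with $s=0$. Then $Q=\omega|e|^2\pi_1\le0$ forces $e=0$. Thus $Q$, as a function of $\alpha$, attains its maximum there. Its gradient is $(\partial_\alpha s_\alpha)^\top J$, so $J=0$, as required.

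For $x_1=0$ we have
$$Q=-x_3\cdot(\pi_2-\alpha\pi_1)+(\omega|x_2|^2-|x_3|^2/\omega)\pi_1.$$
Nonpositivity for all $\alpha$ gives $x_3=0$ and then $x_2=0$. The ray with slope $\pi_2/\pi_1$ has the required property. ∎

### 3.4 A dimension bound for generating families

For $|p|<1$, put
$$\pi(p)=\big(\sqrt{1-|p|^2},\,p\big),\qquad b(y,p)=-\partial_p\big(\pi(p)\cdot y\big)=\frac{x_1p}{\sqrt{1-|p|^2}}-x_2 .$$
For $x_1\ge2$, each ray is a straight line along which $(p,b)$ is constant. Let $\Gamma\subset\mathbb R^m\times\mathbb R^m$ consist of these pairs and of the points $(p,0)$ with $|p|\ge1$. On $\{|p|\ge0.02\}$, the set $\Gamma$ coincides with $\{b=0\}$.

The next result says that a family of functions whose critical points approximately describe $\Gamma$ must have many variables. It is proved in the appendix.

**Proposition 4.** For every guide there are $\varepsilon_a\in(0,1/8)$ and $C_a>0$ with the following property. Let $F(p,\zeta)=W(\zeta)-H(p,\zeta)$ on $\mathbb R^m\times\mathbb R^N$, where

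- $W\ge0$ is smooth, $\min W\le1$, and $W-|\zeta|^2$ has bounded gradient;
- $H$ is smooth with bounded gradient, and $|H|\le\bar H$.

Suppose that $\operatorname{dist}((p,\partial_pF),\Gamma)<\varepsilon_a$ whenever $\partial_\zeta F=0$ and $W\le2\bar H+C_a$. Then $k_a\le N+m+1$.

### 3.5 Lower bound

**Theorem 2.** Let $m\ge1$ and $n=2m+1$. For every guide $a$, every $R\ge20$ and every $T>0$, there is a smooth system (2), with no parameter, with linear nominal dynamics, and with constraints $\|x\|_\infty\le R$, $\|u\|_\infty\le R_u$, such that:

(i) Assumption 1 holds, with $\frac12I\preceq M\preceq2I$ on the state box. The plan $(z,v,\delta)=(0,0,12)$ is admissible for $\mathbb X_0=\{0\}$, $\bar\delta=13$, $\varepsilon=1$. The index of the tube satisfies $k_a\le\mu\le k_a+m$.

(ii) Every continuous controller that keeps $\|x\|_\infty\le R$ on $[0,T]$, from $x(0)=0$ and some $\xi(0)$, has order at least $\mu-2n-1$. This holds even if it disregards the input constraint.

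Consequently, the least order $\ell^\star$ of a continuous controller that satisfies the constraints for all time from $x(0)=0$ obeys (1).

*Proof.* **Part I (the system).** Take $\beta$ from Proposition 3 and define
$$M=a^2dx_1^2+|dx_2|^2+|dx_3-\omega\,dx_2|^2 .$$
This metric is complete: along a curve of finite length $y$ is bounded, hence so is $\omega$, and hence so is $x_3$.

As $\omega_0\to0$, $M$ converges smoothly on compact sets to the product of $g_a$ with a Euclidean factor. A ray has no conjugate points for $x_1\le1$. It has at most $m$ for $x_1\ge2$, since $\det\partial_\alpha r_\alpha(x_1)$ is there a nonzero polynomial of degree at most $m$. The other $g_a$-geodesics from the origin remain in the flat region.

The index of a geodesic is lower semicontinuous under perturbation, and index plus nullity is upper semicontinuous. We can therefore fix $\omega_0$ so small that $k_a\le\mu\le k_a+m$ and $\frac12I\preceq M\preceq2I$ on the box.

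Let $\mathbf e_1=(1,0)\in\mathbb R^{1+m}$, and let $\mathcal K$ be the compact set of pairs $(x,p)$ with
$$\|x\|_\infty\le R+1,\quad |p|\le\tfrac12,\quad \pi(p)\cdot(6\mathbf e_1-y)\le2,\quad \operatorname{dist}\big((p,b(y,p)),\Gamma\big)\ge\varepsilon_a .$$
We claim that each point of $\mathcal K$ satisfies $\pi(p)\cdot E_\alpha(x)>0$ for some $\alpha$. Otherwise Proposition 3(b) places $y$ on a ray with momentum parallel to $\pi(p)$. If $x_1\ge2$, then $(p,b)\in\Gamma$, which is excluded. If $x_1\le0$, then $\pi(p)\cdot y\le0$. If $0\le x_1\le2$, then $|y|\le3$. In the last two cases $\pi(p)\cdot(6\mathbf e_1-y)\ge3\sqrt3-3>2$, which is also excluded.

By compactness there are $\alpha_1,\dots,\alpha_q$ and $\Lambda>0$ with
$$\max_i\ \pi(p)\cdot\big(\Lambda E_{\alpha_i}(x)-y\big)>2\quad\text{on }\mathcal K.$$
The system is
$$\dot y=f_y(x,d):=-y+d_0\mathbf e_1+\sum_{i=1}^qd_iE_{\alpha_i}(x),\qquad\dot x_3=u, \tag{14}$$
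with $\mathbb D=[-6,6]\times[0,\Lambda]^q$. By construction, for $\|x\|_\infty\le R+1$ and $|p|\le\frac12$,
$$\max_{d\in\mathbb D}\pi(p)\cdot f_y(x,d)\le2\quad\Longrightarrow\quad\operatorname{dist}\big((p,b(y,p)),\Gamma\big)<\varepsilon_a. \tag{15}$$

**Part II (the CCM condition).** Let $\Pi(x)=[\,0\ \ {-\omega I}\ \ I\,]$. Then $MB=\Pi^\top$, and $\ker\Pi$ consists of the tangent vectors of lifted geodesics. For such a vector $\eta$,
$$\tfrac12\eta^\top\big(\dot M+\langle M\partial_xf_{\rm w}\rangle\big)\eta$$
is the derivative of $\pi\cdot f_y$ along the lifted geodesic with velocity $\eta$.

The terms $d_iE_{\alpha_i}$ contribute at most zero, by Proposition 3(a). The remaining term contributes
$$-\|\eta\|_M^2+a\,\eta_1^2\,\nabla a\cdot(d_0\mathbf e_1-y)\le-0.9\|\eta\|_M^2,$$
because $|d_0\mathbf e_1-y|\le9$ on the support of $\nabla a$. By Finsler's lemma and compactness, (4) holds with $\rho_{\rm c}=\frac12$ and $K=-k_0\Pi$ for a large constant $k_0$. Nothing here depends on $u$, since $M$ does not depend on $x_3$.

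At the origin $w_t=6$, so $\delta=12$ is stationary in (7). The state constraints have $c_j\le\sqrt2$, and $13\sqrt2+1<20$. Choosing $R_u$ large proves (i).

**Part III (a barrier function for an arbitrary controller).** Let $\operatorname{sat}$ be a smooth compactly supported map that equals the identity near $\{\|y\|_\infty\le R+1\}$. Put $\bar H=\max|\operatorname{sat}|$. It suffices to treat $T=2\bar H+C_a+1$. Indeed, multiplying the right-hand side of (14) by a positive constant rescales time and $\rho_{\rm c}$, and preserves (i).

Consider a controller of order $\ell$ as in (ii). Write the closed loop as $\dot\zeta=X(\zeta,d)$, with $\zeta=(t,x,\xi)\in\mathbb R^N$ and $N=1+n+\ell$. The map $X$ is continuous and affine in $d$; extend it continuously to $t<0$. All solutions exist on $[0,T]$, so the set $\mathcal R$ reached during that interval is compact [19, §7].

For $\lambda>0$, define
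$$W_0(\zeta)=\inf\Big\{t_1+\lambda\int_0^{t_1}|e|\,dt\Big\}.$$
The infimum is over all solutions of $\dot\zeta=X(\zeta,d)+e$ that lead from the initial point to $\zeta$ in some time $t_1$. Appending a fast straight segment shows that $W_0$ is $\lambda$-Lipschitz. Appending a short segment with velocity $X(\zeta,d)$ shows that $\nabla W_0\cdot X(\zeta,d)\le1$ for all $d$, wherever $W_0$ is differentiable.

For large $\lambda$, the set $\{W_0\le T\}$ lies within distance $\frac12$ of $\mathcal R$. Otherwise, let $\lambda\to\infty$ and stop nearly optimal paths when they first reach distance $\frac12$. Their durations are at most $T+o(1)$, and $\int|e|\to0$. A subsequence converges uniformly, with weakly convergent disturbances, to a closed-loop solution that leaves $\mathcal R$ by time $T$. This is impossible.

Fix such a $\lambda$. Mollify $W_0$ to obtain $W_1\ge0$ with $|W_1-W_0|\le\frac12$ and with $\nabla W_1\cdot X\le2$ on the compact set $\{W_0\le T\}$. Let $\psi$ be a compactly supported cutoff that equals one on this set, and put
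$$W=\psi W_1+(1-\psi)(T+|\zeta|^2).$$
Then $W$ satisfies the hypotheses of Proposition 4, and
$$W(\zeta)\le T-1\quad\Longrightarrow\quad\|x\|_\infty\le R+1\ \text{ and }\ \max_{d\in\mathbb D}\nabla W\cdot X(\zeta,d)\le2. \tag{16}$$

**Part IV (counting variables).** Let $\chi:\mathbb R^m\to\{|p|\le\frac12\}$ be a smooth radial map with $\|\partial\chi\|\le1$ that is the identity for $|p|\le\frac14$ and has $|\chi|\ge\frac14$ elsewhere. Put
$$F(p,\zeta)=W(\zeta)-\pi(\chi(p))\cdot\operatorname{sat}(y).$$

Suppose $\partial_\zeta F=0$ and $W\le T-1=2\bar H+C_a$. Then the $y$-component of $\nabla W$ is $\pi(\chi(p))$, and its $t$-, $x_3$- and $\xi$-components vanish. The controller therefore drops out of (16), and (15) applies at $(x,\chi(p))$. Moreover,
$$\partial_pF=(\partial\chi)^\top b(y,\chi(p)).$$

If $|p|\le\frac14$, it follows directly that $(p,\partial_pF)$ is within $\varepsilon_a$ of $\Gamma$. If $|p|>\frac14$, then $\Gamma$ coincides with $\{b=0\}$ over the $\varepsilon_a$-ball around $\chi(p)$. Hence $|\partial_pF|<\varepsilon_a$, and the same conclusion holds.

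Proposition 4 gives $k_a\le\ell+n+m+2$. Since $\mu\le k_a+m$, we obtain $\ell\ge\mu-2n-1$. The upper bound in (1) is Theorem 1. ∎

### 3.6 Discussion

*Use in robust adaptive MPC:* The controller of Theorem 1 does not depend on the plan, the nominal parameter or the current parameter set. It can therefore serve as the inner feedback of [1], with $L_{\mathbb D}$ and $L_{{\rm G},k}$ set to zero. To absorb $\varepsilon$, add a small constant $w_0>0$ to $w_t$ and keep a small margin in the constraints. After a sampling period $T_{\rm s}$, the predicted radius exceeds that of (7) by $w_0(1-e^{-\rho_{\rm c}T_{\rm s}})/\rho_{\rm c}$. For smaller $\varepsilon$, the state lies in the predicted tube, as the shifting argument of [1] requires.

*The geodesic feedback:* If $\mu>2n+1$ in Theorem 2, no choice of shortest geodesics makes the CCM feedback continuous. Otherwise (6) would make it a safe controller of order zero. Thus Assumption 1 does not imply the Lipschitz property stated in [1, footnote 1]. For these systems, changing the metric or the gain cannot produce a safe continuous static feedback either.

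*Other certificates:* Suppose a smooth function on $\mathbb R^{n+\ell}$ has a compact sublevel set that lies over the state box and meets $\{x=0\}$. Suppose also that at each boundary point some $(u,\dot\xi)$ decreases it strictly for all $d$. A partition of unity then gives a safe controller of order $\ell$. Hence such barrier functions also need $\mu-2n-1$ auxiliary variables for the systems of Theorem 2. In particular, when $\mu>2n+1$, no change of coordinates yields a strictly robustly controlled invariant ellipsoid around the origin inside the box.

*Scope:* The upper bound holds for every system under our assumptions. The lower bound holds for the class (14), and a system outside it may have large $\mu$ and still admit a simple controller. The disturbance in (14) is time-varying, has many components, and has a large Lipschitz constant in $x$. Its tube is certified by (7), and we do not claim that the more conservative tube of [1] is feasible for it. The lower bound does not cover controllers with discontinuous logic. The upper bound is an existence result, with no estimate of the gains or of the noise level $\eta_0$.

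## 4 Example

Let $\upsilon\ge0$ be a smooth function supported in $(1,2)$ and equal to one on $[\frac54,\frac74]$. Let $\Psi$ be smooth, with $\Psi(s)=s$ near zero and $\Psi(s)=0$ for $s\ge1$. For $\kappa\ge1$, put
$$a(y)=1-\tfrac12\kappa\,\epsilon^2\,\upsilon(x_1)\,\Psi(|x_2|^2/\epsilon^2).$$
Since $|a-1|+|\nabla a|=O(\kappa\epsilon)$, this is a guide for small $\epsilon$.

#### Unbounded order in dimension three

The axis $x_2=0$ is a ray, and the linearization of (12) along it is $x_2''=-\kappa\upsilon x_2$. Counting zeros on $[\frac54,\frac74]$ gives
$$k_a\ge m\big\lfloor\sqrt\kappa/(2\pi)\big\rfloor. \tag{17}$$
Take $m=1$ and $\sqrt\kappa=2\pi(k+8)$ for an integer $k\ge0$. Theorem 2 gives a system with three states and one input, whose certified tube lies in the Euclidean ball of radius $19$. Every continuous controller of order at most $k$ can be driven out of the box, whose size $R$ may be prescribed arbitrarily large.

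#### Order in terms of curvature

Suppose the sectional curvature of a CCM is at most $\bar\kappa>0$ within distance $\bar\delta$ of $\mathbb X_0$. Comparing the index form with that of a sphere gives $\mu\le(n-1)\bar\delta\sqrt{\bar\kappa}/\pi$. Theorem 1 therefore gives order $O\big(n(1+\bar\delta\sqrt{\bar\kappa})\big)$.

In the example, the curvature of $g_a$ is bounded by $\max\|\partial_2^2a\|/a\le C\kappa$, with $C$ independent of $m$. For small $\omega_0$ the same holds for $M$ on the box. By (17), for odd $n\ge3$ and large $\bar\delta\sqrt{\bar\kappa}$, the worst-case order is $n\bar\delta\sqrt{\bar\kappa}$ up to absolute constant factors.

## 5 Conclusion

Under a complete robust CCM and input-convex constraints, a homothetic tube can be kept, up to any margin, by a smooth controller whose order is linear in the state dimension and the Morse index. For a class of systems with large state-dependent disturbances, this dependence on the index is necessary even to remain in a box. The factor four between the two bounds remains open, as does the dependence of the order on the size of the uncertainty.

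## Appendix

We prove Proposition 4. The composition of generating families in Part I is due to Chaperon, Laudenbach and Sikorav [20,21]. Part II is a case of the relation between Morse and Maslov indices [22]. We also use the normal form of filtered Morse complexes [23]: over a field, such a complex is a direct sum of single generators and of pairs joined by the differential.

*Proof.* **Part I (composition).** In the coordinates $(p,b)$, with $t=x_1\in[1,2]$, equations (12) become $p'=\partial_b\mathcal H$, $b'=-\partial_p\mathcal H$, where
$$\mathcal H(t,p,b)=\sqrt{1-|p|^2}\,\Big(1-a\Big(t,\tfrac{tp}{\sqrt{1-|p|^2}}-b\Big)\Big).$$
Multiply $\mathcal H$ by a cutoff in $p$ that equals one for $|p|\le\frac12$ and zero for $|p|\ge\frac34$. This does not affect the rays. We obtain a compactly supported Hamiltonian isotopy $\varphi_t$ of $\mathbb R^{2m}$ with $\varphi_1=\mathrm{id}$. The map $\varphi=\varphi_2$ sends $\{b=0\}$ onto $\Gamma$.

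A *family* is a smooth function $F(p,\zeta)$ that is the sum of a nondegenerate quadratic form in $\zeta$ and a function with bounded gradient. A point with $\partial_\zeta F=0$ is *stationary*, and it *generates* the point $(p,\partial_pF)$.

A compactly supported symplectic map $\phi$ that is $C^1$-close to the identity has a compactly supported generating function $\sigma$:
$$\phi(p,b)=(P,B)\iff P=p+\partial_B\sigma(p,B),\quad b=B+\partial_p\sigma(p,B).$$
Define a new family by
$$(\phi\#F)(P;w,B,\zeta)=F(P-w,\zeta)+B\cdot w-\sigma(P-w,B).$$
Differentiation gives two facts.

- Stationary points of $\phi\#F$ correspond bijectively to those of $F$, and the generated point is mapped by $\phi$. The same holds for solutions of the linearized equations.
- The value changes by $B\cdot(P-p)-\sigma(p,B)$. This is a compactly supported function of $(p,b)$ with differential $B\,dP-b\,dp$.

Split $\varphi_t$ into $\nu$ such factors, depending smoothly on $t$ and equal to the identity at $t=1$. Iteration defines $\varphi_t\#F$ and, using the inverse factors, $\varphi_t^{-1}\#F$. Each operation increases the index of the quadratic part by $m\nu$. For $\varphi_t\#\varphi_t^{-1}\#F$, the total change of value has zero differential and compact support, so it vanishes.

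Let $S_t=\varphi_t\#0$ and $S=S_2$. The family $S$ generates $\Gamma$.

**Part II (a stationary point of high index).** Take a ray with $k_a$ conjugate points in the slab. The function
$$\Xi_t(x_2;P,\zeta)=S_t(P,\zeta)+t\sqrt{1-|P|^2}+P\cdot x_2,$$
with auxiliary variables $\vartheta=(P,\zeta)$, generates the pairs $(x_2,p)$ of the rays at time $t$. Let $\mathsf q_t(X,\vartheta)$ be its quadratic Taylor term at the chosen ray.

The solutions of $\partial_\vartheta\mathsf q_t=0$ correspond bijectively to the values $(X,\dot p)$ of the Jacobi fields from the origin, where $\dot p=\partial_X\mathsf q_t$ denotes the momentum variation. Hence $\mathsf q_t(0,\cdot)$ is degenerate exactly at conjugate points, with nullity equal to the multiplicity.

Along a Jacobi field, Euler's identity gives $\mathsf q_t(X,\vartheta)=\frac12\dot p\cdot X$. Differentiating at a time when $X=0$ yields
$$(\partial_t\mathsf q_t)(0,\vartheta)=-\tfrac12\,\dot p\cdot X'<0,$$
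because the Hamiltonian of (12) has a positive definite Hessian in $p$. Thus the index of $\mathsf q_t(0,\cdot)$ increases by the multiplicity at each conjugate point.

At $t=1$ this index is $m\nu+m$. Deleting the $m$ variables $P$ lowers an index by at most $m$. Therefore $S$ has a stationary point at which $\partial_\zeta^2S$ has index at least $m\nu+k_a$.

For any family $F$, put
$$\widehat F(P,\zeta)=F(P,\zeta)+\tfrac12c_1|P|^2-c_2\cdot P,$$
regarded as a function of all its variables. The critical points of $\widehat S$ are the points of $\Gamma$ with $b+c_1p=c_2$, and they are nondegenerate exactly when this intersection is transverse. A Lagrangian subspace is transverse to $\{b+c_1p=0\}$ for all but finitely many $c_1$.

We can thus choose $c_1>0$ and $c_2$ so that the stationary point found above is a nondegenerate critical point of $\widehat S$. By Sard's theorem, a small change of $c_2$ makes $\widehat S$ a Morse function. It has a critical point of index at least $m\nu+k_a$.

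**Part III (deformation).** Let $f$ be a nondegenerate quadratic form plus a function with bounded gradient. Write $\mathsf H^c(f)$ for the homology of $\{f<c\}$ relative to a sublevel set below all critical values.

Let $f_s$, $s\in[0,1]$, be a piecewise smooth path of such functions. Assume that the quadratic part is fixed, the gradient bound is uniform, and $\partial_sf_s$ grows at most linearly. Suppose that $|\partial_sf_s|<\eta$ at all critical points with value at most $c+2\eta$. We claim that
$$\mathsf H^c(f_0)\to\mathsf H^{c+2\eta}(f_0)\quad\text{factors through}\quad\mathsf H^{c+\eta}(f_1). \tag{18}$$

Since $|\nabla f_s|^2$ grows quadratically, compactness gives $\lambda>0$ with
$$|\partial_sf_s|-\lambda|\nabla f_s|^2<\eta\quad\text{on }\{f_s\le c+2\eta\}.$$
Flowing along $-\lambda\nabla f_s$ while $s$ runs from $0$ to $1$ maps $\{f_0<c\}$ into $\{f_1<c+\eta\}$. Doing the same while $s$ runs back maps this set into $\{f_0<c+2\eta\}$. Moving the turning point from $s=1$ to $s=0$ is a homotopy from the composite to the inclusion. The same maps act on the very low sublevel sets, which proves (18).

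**Part IV (comparison).** The critical point from Part II is either a single generator in the normal form, or belongs to a pair with distinct critical values. Hence there are $c_0$, $\eta\in(0,1)$ and a degree $j\ge m\nu+k_a-1$ such that
$$\mathsf H_j^{c_0}(\widehat S)\to\mathsf H_j^{c_0+4\eta}(\widehat S)\quad\text{is nonzero}. \tag{19}$$
These numbers, and all constants $C$ below, depend only on the guide.

Let $F=W-H$ be as in the proposition. Put
$$\widetilde F=\varphi^{-1}\#F,\qquad\widetilde F_s(p,\cdot)=\widetilde F(sp,\cdot),\qquad f_s=\widehat{\varphi\#\widetilde F_s}.$$
Then $f_0$ is the sum, in separate variables, of $\widehat S$ and $F^0=\widetilde F(0,\cdot)$.

Perturb $F^0$ on a compact set, by less than $\eta$, to a Morse function. Its total homology is one-dimensional and lies in degree $m\nu$, so its normal form has one single generator. The value of this generator is at most $\bar H+C$, because $F^0$ differs by at most $\bar H+C$ from $W+\sum B_i\cdot w_i$, and $\min W\le1$.

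The filtered Morse complex of a sum in separate variables is the tensor product of the two complexes. It therefore contains a shifted copy of the complex of $\widehat S$ as a direct summand. Undoing the perturbation, (19) shows that
$$\mathsf H_{j+m\nu}^c(f_0)\to\mathsf H_{j+m\nu}^{c+2\eta}(f_0)\quad\text{is nonzero for some }c\le\bar H+C. \tag{20}$$

Consider a critical point of $f_s$ with value at most $c+2\eta$. By Part I it comes from a stationary point of $F$. The changes of value are bounded, and the term added in $\widehat{\ \cdot\ }$ is bounded below. Thus $F\le\bar H+C$ at that point, and so $W\le2\bar H+C_a$ for a suitable choice of $C_a$.

The hypothesis of the proposition now applies. Since $\varphi^{-1}$ is Lipschitz and maps $\Gamma$ to $\{b=0\}$, we get $|\partial_p\widetilde F|\le C\varepsilon_a$ at the corresponding stationary point of $\widetilde F$.

Let $p$ be the argument of $\widetilde F_s$ at the critical point. Then $\varphi(p,s\,\partial_p\widetilde F)$ lies on $\{b+c_1p=c_2\}$. Since $\varphi$ moves points by a bounded amount, $|p|\le C$. Consequently,
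$$|\partial_sf_s|=|p\cdot\partial_p\widetilde F|\le C\varepsilon_a .$$

Continue the path from $f_1$ in two further steps.

1. Use $\widehat{\varphi_t\#\varphi_t^{-1}\#F}$, with $t$ running from $2$ to $1$. By Part I, each critical point moves smoothly with constant value. The derivative in $t$ therefore vanishes at critical points.
2. At $t=1$ the family is $F(P-\sum w_i,\zeta)+\sum B_i\cdot w_i$. Scale the shift $\sum w_i$ in the first argument down to zero. All $w_i$ vanish at critical points, so the derivative again vanishes there.

The path ends at the sum of $\widehat F$ and a quadratic form of index $2m\nu$ in separate variables. For small $\varepsilon_a$, (18) applies to the whole path. By (20), the final function has nonzero homology in degree $j+m\nu$.

Adding a quadratic form in separate variables shifts degrees by its index. Hence an open sublevel set of $\widehat F$ has nonzero homology in degree $j-m\nu\ge k_a-1$. This is absolute homology, since $\widehat F$ is bounded below. An open subset of $\mathbb R^{N+m}$ has no homology above degree $N+m$. Therefore $k_a\le N+m+1$. ∎
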